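# Minimax Rates for Multiple Testing With an Empirical Alternative Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Gaussian linear model, the invariant test with the greatest average power depends on the unknown distribution of the standardized effects. Signorovitch (2006) showed that this test can be consistently estimated from many parallel hypotheses. We determine, up to a power of log m, how much power must be lost in estimating it from m independent hypotheses. The significance level is fixed, as is the design, which has k tested and ν residual degrees of freedom with k + ν ≥ 3. Each null is false with probability p, where mp² ≥ 1. Over all effect distributions, the minimax loss is $(mp^2)^{-\min\{1/2,\;\nu/(k+\nu-1)\}}$. When a small fixed share of the effects is required to be of moderate size, the term 1/2 is replaced by $(\nu+2)/(k+\nu+3)$. A single procedure attains both rates and gives exactly uniform null p-values. It needs no knowledge of p and no smoothness, moment or margin assumption. Variants control the false discovery rate in finite samples, or approach the best power among all tests of exact size, invariant or not.

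**Keywords:** Empirical Bayes; Average power; Minimax regret; Density level sets; False discovery rate.

## 1. INTRODUCTION

When the same linear hypothesis is tested for thousands of genes, the false nulls often depart from it in similar directions. A test that learns these directions can be much more powerful than the F-test. Building on Efron *et al.* (2001), Signorovitch (2006) identified the best invariant test and proposed to estimate it, calling the result an *empirical alternative hypothesis* (EAH) test. His Theorem 2 states that the estimate is uniformly consistent, under regularity conditions on the mixture density that are not spelled out. It gives no rate, and the resulting error control is asymptotic.

Later work has mainly strengthened error control or treated particular families of alternatives. Sun and Cai (2007) and Huang and Xu (2026) prove consistency of plug-in rules. Yang *et al.* (2021) and Marandon *et al.* (2024) control the false discovery rate (FDR) in finite samples with a learned statistic. The latter also bound the loss of power in terms of the complexity or accuracy of the learner. Chakraborty *et al.* (2026) find limiting powers when the variance is known and the effects lie along one direction. Ignatiadis and Roquain (2026) allow unknown variances and match an oracle asymptotically under a sparse parametric prior. Rates for plug-in tests and level sets are available when smoothness and margin conditions are assumed (Rigollet and Vert 2009; Tong 2013). To our knowledge, the best rate in the linear model with an unrestricted effect distribution has not been published.

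We work in the setting of Signorovitch (2006). The responses $\mathbf y_1,\dots,\mathbf y_m$ are independent copies of

$$\mathbf y\mid\boldsymbol\beta,\sigma\sim\mathcal N(\mathbf X\boldsymbol\beta,\sigma^2\mathbf I_n),$$

where $\mathbf X$ is known and has full column rank $d$, and $(\boldsymbol\beta,\sigma)$ has an unknown distribution. The null hypothesis places $\boldsymbol\beta$ in a subspace $\mathcal V_0$ of dimension $d_0$. It is false with probability $p>0$. Throughout,

$$k=d-d_0\ge1,\qquad \nu=n-d\ge1,\qquad N=k+\nu\ge3 .$$

Let $\mathcal T$ be the class of statistics $T:\mathbb R^n\to[0,1]$ that are

i. unchanged by the maps $\mathbf y\mapsto c\mathbf y+\mathbf X\boldsymbol\beta_0$ with $c>0$ and $\boldsymbol\beta_0\in\mathcal V_0$, and

ii. uniformly distributed at every null value of $(\boldsymbol\beta,\sigma)$.

We take $c>0$, rather than $c\neq0$, because EAH tests use the sign of the estimated effect.

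The average power of $T$ is $\pi(T;\alpha)=\Pr\{T(\mathbf y)<\alpha\mid\boldsymbol\beta\notin\mathcal V_0\}$, and $\pi^*(\alpha)$ is its maximum over $\mathcal T$. We call $\pi^*(\alpha)-\pi(T;\alpha)$ the *regret*. For a statistic learned from $\mathbf y_1,\dots,\mathbf y_m$, power is evaluated at an independent response. Remark A explains why this also covers testing the observed hypotheses.

Our results involve two exponents:

| Design | $\rho_0$ (all effect distributions) | $\rho_1$ (some effects of moderate size) |
|---|---|---|
| $\nu\ge k$ | $1/2$ | $(\nu+2)/(N+3)$ |
| $\nu\le k-1$ | $\nu/(N-1)$ | $\nu/(N-1)$ |

Section 3 describes the optimal test. Section 4 constructs an estimate whose regret at a fixed level has order at most $(mp^2)^{-\rho_0}$ and $(mp^2)^{-\rho_1}$ in the two cases, up to powers of $\log m$. Section 5 shows that no invariant procedure improves either exponent. Sections 6 and 7 give consequences for FDR control and for testing without requirement (i). Section 8 discusses limitations, and proofs are in the Appendix. We begin with two examples.

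## 2. EXAMPLES

### 2.1 Two-sample problem

With two tissues and six arrays for each, $k=1$ and $\nu=10$. The optimal test divides its level between the two tails of the t-statistic, so only one number has to be learned. If all effects have size $(mp^2)^{-1/2}$, their sign cannot be learned reliably. This accounts for $\rho_0=1/2$.

When some effects are of moderate size, one might expect regret of order $1/(mp^2)$. The correct exponent is instead $\rho_1=6/7$. The difficulty is that one critical value can lie far out in a tail, where it is moved by large effects too rare to detect.

### 2.2 Many-sample problem

The three-tissue design of Signorovitch (2006) has $k=2$ and $\nu=15$, so $\rho_1=17/20$. A survey of ten tissues on twelve arrays has $k=9$ and $\nu=2$, so $\rho_0=\rho_1=1/5$.

A rough count explains the slow rate. Effects of size $r$ can point in about $r^{k-1}$ distinguishable directions, each occupying a region of null probability about $r^{-(N-1)}$. Once $r^{N-1}$ exceeds $mp^2$, the data cannot tell which of these regions deserve rejection. Their total null probability is about $r^{-\nu}=(mp^2)^{-\nu/(N-1)}$.

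## 3. THE OPTIMAL TEST $T^*$

Choose orthonormal coordinates on $(\mathbf X\mathcal V_0)^\perp$ whose first $k$ axes lie in the column space of $\mathbf X$. The projection of $\mathbf y/\sigma$ on this space is $Z\sim\mathcal N\{(\eta,0),\mathbf I_N\}$. The standardized effect $\eta\in\mathbb R^k$ is zero exactly when the null holds. Let $G$ be its distribution among false nulls. Any probability distribution on $\mathbb R^k\setminus\{0\}$ is allowed.

The direction $U=Z/|Z|$ is a maximal invariant. It takes values $u=(x,w)\in\mathbb R^k\times\mathbb R^\nu$ in the unit sphere $\mathbb S$, and the F-statistic is $\nu|x|^2/(k|w|^2)$. We identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}$ and write $\Theta=\{u\in\mathbb S:w=0\}$.

Under the null, $U$ has the uniform distribution $P_0$ and is independent of $|Z|$. Averaging the likelihood ratio of $Z$ over $|Z|$ gives the density of $U$ relative to $P_0$:

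$$\ell_\eta(u)=e^{-|\eta|^2/2}\,E\,e^{R\,\eta\cdot x},\qquad R\sim\chi_N. \tag{1}$$

False nulls have density $g_1=\int\ell_\eta\,dG$, and the observed directions have density $g=1-p+pg_1$. By (1), each of these has the form

$$u\mapsto\int_{\mathbb R^k}e^{\xi\cdot x}\,\mu(d\xi)\quad\text{for a positive measure }\mu. \tag{2}$$

We measure the share of moderate effects by

$$\gamma(G)=\int|\eta|^2e^{-|\eta|^2}\,G(d\eta).$$

This number lies in $(0,1)$ for every $G$. From here on, $c$ and $C$ denote positive constants, not always the same, that depend only on $k$, $\nu$ and the level $\alpha$ or $\alpha_0$ under discussion.

**Lemma 1** *As a function of $x$ on $|x|<1$, $g_1$ is finite, analytic and convex. For some coordinate $j$, $\partial_j^2g_1\ge c\,\gamma(G)$ throughout this ball. In particular, $P_0(g_1=z)=0$ for every $z$.*

By the Neyman–Pearson lemma, $\pi^*$ is attained by

$$T^*(u)=P_0\{g_1>g_1(u)\}=P_0\{g>g(u)\}.$$

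This is Theorem 1 of Signorovitch (2006). The level-$\alpha$ test rejects when $g_1>z_\alpha$, where $z_\alpha\le1/\alpha$ by Markov's inequality.

Convexity of Bayes acceptance regions is classical (Birnbaum 1955). Here it yields a margin bound of the kind that is usually assumed (Mammen and Tsybakov 1999).

**Lemma 2** *Suppose $\nu\ge2$, $\alpha_0>0$ and $P_0(g_1\le z)\ge\alpha_0/2$. Then for all $s,t>0$,*

$$P_0(z-s\le g_1\le z,\ |w|\le t)\le C\,s\,t^{\nu-2}/\gamma(G).$$

## 4. ESTIMATING $T^*$

The density $g$ can be unbounded and irregular near $\Theta$. At distance about $|w|$ from $\Theta$, however, it is smooth on a scale nearly proportional to $|w|$, whatever $G$ may be. We therefore let the bandwidth shrink with $|w|$.

For $m\ge3$ put

$$L=\log m,\qquad \tau=(L^{6N+2}/m)^{1/(N-1)},\qquad D=\{u:|w|<\tau\}.$$

Let $Q$ be the polynomial of degree at most $\lceil L\rceil$ such that

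$$\int_0^1Q(s)f(s)s^{N-2}\,ds=f(0)\quad\text{for all polynomials $f$ of degree at most }\lceil L\rceil. \tag{3}$$

Let $f_0(\varphi)\propto\sin^{N-2}\varphi$ be the null density of the angle between $U$ and a fixed point. Define the kernel

$$K_b(\varphi)=\frac{\varphi^{N-2}Q(\varphi/b)}{b^{N-1}f_0(\varphi)}\,I(\varphi\le b),$$

extended by continuity at zero. Write $B(u,t)$ for the closed cap of angular radius $t$ around $u$, and $P_m$ for the empirical distribution of $U_1,\dots,U_m$. We estimate $g$ by

$$\hat g(u)=\begin{cases}m^{-1}\sum_{i=1}^mK_b\{\arccos(u\cdot U_i)\},\quad b=|w|/(24L),&u\notin D,\\[2pt] P_m\{B(u,\tau)\}/P_0\{B(u,\tau)\},&u\in D.\end{cases}$$

Directions are ranked by an upper confidence bound,

$$S(u)=\frac{\hat g(u)+\epsilon(u)}{1-\epsilon(u)},\qquad \epsilon(u)=\frac{L^{3N}}{\{m\max(|w|,\tau)^{N-1}\}^{1/2}}\le\frac1L .$$

The upward shift favors rejection where $g$ is poorly determined. It resembles the offset used for level sets by Rigollet and Vert (2009), but varies with position. Breaking ties by the F-statistic, we set

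$$\widehat T_m(u)=P_0\{u':S(u')>S(u),\ \text{ or }\ S(u')=S(u)\text{ and }|w'|\le|w|\}.$$

**Theorem 1** *Fix $0<\alpha_0\le1/2$. There is a constant $C=C(k,\nu,\alpha_0)$ such that the following hold for all $m\ge3$, all $p\in(0,1]$ and all $G$. Put*

$$\delta=\frac{(\log m)^{6N+2}}{mp^2}.$$

*(a) For every training sample, $\widehat T_m\in\mathcal T$.*

*(b) With probability at least $1-m^{-2}$, and also in expectation,*

$$\sup_{\alpha_0\le\alpha\le1-\alpha_0}\{\pi^*(\alpha)-\pi(\widehat T_m;\alpha)\}\le C\min\left\{\delta^{\rho_0},\ \frac{\delta^{\rho_1}}{\gamma(G)}\right\}.$$

*(c) If $p$ and $G$ are fixed and $g_1:\mathbb S\to(0,\infty]$ is continuous, then $\sup_u|\widehat T_m(u)-T^*(u)|\to0$ almost surely.*

Part (c) is the conclusion of Theorem 2 of Signorovitch (2006), obtained for the present estimator under an explicit condition. The condition permits unbounded densities. It holds whenever $k=1$ or $\int|\eta|^{N-1}dG<\infty$.

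Parts (a) and (b) place no condition on $G$. Since $\gamma(G)>0$, the regret at every fixed data-generating distribution is $O(\delta^{\rho_1})$. This is $o(m^{-1/2})$ whenever $\nu\ge k$.

## 5. LOWER BOUNDS

An invariant rule is a function $\phi(u;U_1,\dots,U_m)\in[0,1]$ that gives the probability of rejection at $u$. It has level $\alpha$ on a class of effect distributions if $E\int\phi\,dP_0\le\alpha$ for each $G$ in the class. Thus validity is required only on average over the training sample. The expected regret is

$$\mathcal R(\phi,G)=\pi^*(\alpha)-E\int\phi\,g_1\,dP_0.$$

**Theorem 2** *Fix $0<\alpha<1$. There are $c,\gamma_0>0$, depending only on $k,\nu,\alpha$, such that whenever $mp^2\ge1$,*

$$\inf_\phi\sup_G\mathcal R(\phi,G)\ge c\,(mp^2)^{-\rho_0},\qquad \inf_\phi\sup_{G:\,\gamma(G)\ge\gamma_0}\mathcal R(\phi,G)\ge c\,(mp^2)^{-\rho_1}.$$

*Each infimum is over invariant rules of level $\alpha$ on the class shown. The rules may depend on $p$.*

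Together, Theorems 1 and 2 identify both minimax rates up to powers of $\log m$. The second rate holds on $\{G:\gamma(G)\ge\gamma\}$ for each fixed $0<\gamma\le\gamma_0$. In both cases the effective sample size is $mp^2$.

## 6. FDR CONTROL

Fix $q,\lambda\in(0,1)$, and divide $m\ge6$ hypotheses in advance into two halves whose sizes differ by at most one. Compute the p-values in each half with the statistic learned from the other. For a half with $l$ p-values and empirical distribution function $F_l$, select the p-values that do not exceed the threshold of Storey *et al.* (2004),

$$\hat t=\sup\left\{t\le\lambda:\ \frac{1-F_l(\lambda)+1/l}{1-\lambda}\,t\le q\max\{F_l(t),1/l\}\right\}.$$

Thin the larger selection uniformly at random to the size of the smaller, and reject the hypotheses that remain selected. Splitting by hypothesis follows Ignatiadis and Huber (2021). A different random pruning is used by Fithian and Lei (2022).

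Let $F(t)=(1-p)t+p\pi^*(t)$ be the distribution function of the optimal p-values.

**Corollary 1** *For independent responses with any fixed parameters $(\boldsymbol\beta_i,\sigma_i)$, this procedure has FDR at most $q$. In the random-parameter model, fix $p$ and $G$, and suppose that*

$$qF(t)=t\{1-F(\lambda)\}/(1-\lambda)$$

*has a root $t^*\in(0,\lambda)$. Then the fraction of false nulls rejected is $\pi^*(t^*)+O(\delta^{\rho_0})$ almost surely.*

Here $\pi^*(t^*)$ is the limiting sensitivity of the same thresholding rule when $T^*$ is known.

## 7. TESTING WITHOUT INVARIANCE

Signorovitch (2006) raised the question of optimal testing without requirement (i). Because Theorem 1 is uniform over alternatives, it can be applied within strata to answer this question when (ii) is retained. Let $\mathcal T'$ be the class of statistics satisfying (ii) alone, and put

$$V=(\mathbf P_{\mathbf X\mathcal V_0}\mathbf y,\ |\mathbf y-\mathbf P_{\mathbf X\mathcal V_0}\mathbf y|),$$

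where $\mathbf P$ denotes orthogonal projection.

Take nonrandom nested finite partitions $\mathcal A_m$ of the range of $V$ that together generate its Borel sets, with $|\mathcal A_m|L^{6N+2}/m\to0$. Define $\widetilde T_m$ by applying Section 4 separately to the observations in each stratum. In strata with fewer than three observations, use the F-test.

**Corollary 2** *For every training sample, $\widetilde T_m\in\mathcal T'$. For every distribution of $(\boldsymbol\beta,\sigma)$ with $p>0$ and every $0<\alpha<1$,*

$$E\,\pi(\widetilde T_m;\alpha)\to\sup_{T\in\mathcal T'}\pi(T;\alpha).$$

We claim no optimal rate over this larger class.

## 8. DISCUSSION

Replication governs how quickly an empirical alternative can be learned. If $\nu\ge k-1$, the worst-case regret has the square-root rate up to logarithms. With fewer residual degrees of freedom, rare large effects slow every invariant procedure, and the presence of moderate effects does not improve the exponent.

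We have not determined the exact logarithmic factors. The powers of $\log m$ in Section 4 were chosen to keep the proofs short and are too conservative for data sets of ordinary size. The constants depend on the design, and the rates do not cover dependent responses or levels that tend to zero.

**Remark A: Testing the observed hypotheses**

Given $m+1$ hypotheses, test each with the statistic learned from the other $m$. Every null p-value is then exactly uniform, and the average power is $E\pi(\widehat T_m;\alpha)$.

Conversely, take any procedure based on the $m+1$ directions. Insert $u$ at position $i$ among $U_1,\dots,U_m$, record the probability that hypothesis $i$ is rejected, and average over $i$. This gives a rule $\phi$ with the same average size and power, so Theorem 2 applies to the procedure.

**Remark B: Other mixtures**

The proof of the bound $C\delta^{\rho_0}$ uses only that $g_1$ is a nonconstant probability density of the form (2). Corollary 2 relies on this.

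## APPENDIX: PROOFS

We repeatedly use two elementary estimates. First, $P_0\{B(u,t)\}\asymp t^{N-1}$ for $t\le1$. Second, $P_0(|w|\le t)\le Ct^\nu$. Integrating over a cap of radius $(1+|\xi|)^{-1/2}$ around $\xi/|\xi|$ gives

$$\mathcal I(\xi):=\int e^{\xi\cdot x}dP_0\ge c\,e^{|\xi|}(1+|\xi|)^{-(N-1)/2}. \tag{4}$$

A probability density of the form (2) satisfies $\int\mathcal I\,d\mu=1$.

### A.1 Lemmas 1 and 2

*Proof of Lemma 1.* By (4), $\int e^{s|\xi|}d\mu<\infty$ for all $s<1$. Hence (2) is finite, analytic and convex on the open ball. Since $R|\eta|\le(R^2+|\eta|^2)/2$,

$$\partial_j^2\ell_\eta\ge\eta_j^2e^{-|\eta|^2}E(R^2e^{-R^2/2}).$$

Integrate against $G$, and choose $j$ with $\int\eta_j^2e^{-|\eta|^2}dG\ge\gamma(G)/k$. Finally, level sets of a nonconstant analytic function have measure zero. ∎

*Proof of Lemma 2.* Under $P_0$, the Lebesgue density of $x$ is proportional to $|w|^{\nu-2}$, which is bounded. The convex set $\mathcal K=\{x:|x|<1,\ g_1\le z\}$ therefore has volume at least $c$. By Fubini's theorem it contains a segment of length at least $c$ parallel to the axis given by Lemma 1. The midpoint $x_0$ of this segment satisfies $g_1(x_0)\le z-c_0\gamma(G)$ for a constant $c_0>0$.

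Put $a=s/\{c_0\gamma(G)\}$. If $a<1$, convexity gives $g_1\le z-s$ on $ax_0+(1-a)\mathcal K$. Thus $\{z-s\le g_1\le z\}$ has volume at most $ka\,\mathrm{vol}(\mathcal K)$. This bound is trivial if $a\ge1$. On $|w|\le t$ the density of $x$ is at most $Ct^{\nu-2}$, and the lemma follows. ∎

### A.2 A confidence band for the density

**Lemma 3** *Suppose $L\ge2$ and $u\notin D$. For each unit vector $v\perp u$, the function $\varphi\mapsto g(u\cos\varphi+v\sin\varphi)$ extends analytically to the complex disc $|\varphi|<|w|/(8L)$. Its modulus there is at most $C\{1+g(u)\}$.*

*Proof.* Represent $g$ as in (2). Write $\xi=|\xi|\theta$ with $\theta\in\Theta$, and put

$$u_\varphi=u\cos\varphi+v\sin\varphi,\qquad \Delta=|u-\theta|,\qquad s=|\xi|-\xi\cdot u=|\xi|\Delta^2/2.$$

We have $\Delta\ge|w|$ and $|\theta\cdot v|=|(\theta-u)\cdot v|\le\Delta$. On the disc it follows that

$$|\theta\cdot u_\varphi-\theta\cdot u|\le|\varphi|^2+2\Delta|\varphi|\le\Delta^2/(2L).$$

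Therefore $|e^{\xi\cdot u_\varphi}|\le e^{\xi\cdot u+s/L}$. If $s\le4L$, this is at most $e^4e^{\xi\cdot u}$.

If $s>4L$, we use (4), the inequality $1+|\xi|\le3s/|w|^2$, and $|w|^{-(N-1)}\le m$. They give

$$|e^{\xi\cdot u_\varphi}|\le e^{|\xi|-s/2}\le C\,\mathcal I(\xi)\,m\,s^{(N-1)/2}e^{-s/2}\le C\,\mathcal I(\xi)\,m\,e^{-s/4}\le C\,\mathcal I(\xi).$$

The integrand is thus dominated by $e^4e^{\xi\cdot u}+C\mathcal I(\xi)$, whose $\mu$-integral is $e^4g(u)+C$. This proves both claims. ∎

Define $\bar g(u)$ to be $g(u)$ for $u\notin D$, and the $P_0$-average of $g$ over $B(u,\tau)$ for $u\in D$.

**Lemma 4** *For $m\ge m_0(k,\nu)$, with probability at least $1-m^{-2}$,*

$$\bar g\le S\le\bar g+4\epsilon(1+\bar g)\quad\text{everywhere on }\mathbb S. \tag{5}$$

*Proof.* Let $P$ be the distribution with density $g$. Caps have Vapnik–Chervonenkis dimension at most $N+1$. By the relative deviation inequalities for such classes (Boucheron *et al.* 2005, Theorem 5.1), with probability at least $1-m^{-2}$ every cap $B$ satisfies

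$$|P_m(B)-P(B)|\le C\{\sqrt{P(B)L/m}+L/m\}. \tag{6}$$

We show that (6) implies $|\hat g-\bar g|\le\epsilon(1+\bar g)$ for large $m$. Then (5) follows, because $1+S=(1+\hat g)/(1-\epsilon)$ and $\epsilon\le1/2$.

For $u\in D$, divide (6) by $P_0\{B(u,\tau)\}$. The error is at most $C(1+\bar g)\{L/(m\tau^{N-1})\}^{1/2}$, which suffices.

Now let $u\notin D$ and $b=|w|/(24L)$. Let $\|Q\|$ be the maximum of $|Q|$ on $[0,1]$. Markov's polynomial inequality gives $\|Q'\|\le2\lceil L\rceil^2\|Q\|$, so $|Q|\ge\|Q\|/2$ on an interval of length $cL^{-2}$. Taking $f=Q$ in (3),

$$c\,\|Q\|^2L^{-2(N-1)}\le Q(0)\le\|Q\|.$$

Hence $\|Q\|\le CL^{2N-2}$.

To bound the bias, let $\Phi(\varphi)$ be the average of $g(u\cos\varphi+v\sin\varphi)$ over unit vectors $v\perp u$. Then

$$E\hat g(u)=\int_0^1Q(s)\Phi(bs)s^{N-2}ds,\qquad\Phi(0)=g(u).$$

By Lemma 3, $\Phi$ is analytic and bounded by $C\{1+g(u)\}$ on $|\varphi|<3b$. Cauchy's estimates show that its Taylor polynomial of degree $\lceil L\rceil$ has error at most $C\{1+g(u)\}3^{-L}$ on $[0,b]$. By (3), the bias is at most $C\{1+g(u)\}L^{2N-2}/m$.

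For the random error, write

$$K_b(\varphi)=K_b(b)I(\varphi\le b)-\int_0^bK_b'(t)I(\varphi\le t)\,dt.$$

The polynomial $Q$ has at most $\lceil L\rceil$ monotone pieces, and $\varphi^{N-2}/f_0(\varphi)$ is bounded and monotone on $[0,1]$. Consequently

$$|K_b(b)|+\int_0^b|K_b'|\le CL^{2N-1}b^{-(N-1)}.$$

Lemma 3 also gives $P\{B(u,b)\}\le C\{1+g(u)\}b^{N-1}$. Since $L/(mb^{N-1})\le C$, (6) yields

$$|\hat g(u)-E\hat g(u)|\le C\{1+g(u)\}L^{2N-1}\left(\frac{L}{mb^{N-1}}\right)^{1/2}\le\frac{C\{1+g(u)\}L^{5N/2-1}}{(m|w|^{N-1})^{1/2}}.$$

For large $m$, this and the bias sum to at most $\epsilon(u)\{1+g(u)\}$. ∎

### A.3 Theorem 1

*Part (a).* The statistic depends on $\mathbf y$ only through $U$. It is the probability integral transform for the lexicographic ordering by $(-S,|w|)$. Ties in this ordering have probability zero because $|w|$ has no atoms, so the transform is uniform under $P_0$.

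*Part (b).* Choose a constant $t_0>0$ with $P_0(|w|<t_0)\le\alpha_0/2$. Regret is at most one. By enlarging $C$, we may therefore assume that $\delta\le1$, that $m\ge m_0$ and that $\tau<t_0$.

We work on the event (5). Its complement adds at most $m^{-2}\le\delta$ to the expected regret. Put

$$S_1=\frac{S-1+p}{p},\qquad\bar g_1=\frac{\bar g-1+p}{p},\qquad\kappa=\frac{\sqrt\delta}{L},\qquad\epsilon_1=\kappa|w|^{-(N-1)/2}.$$

Then $S_1\ge\bar g_1\ge0$ everywhere, and

$$g_1\le S_1\le g_1+4(2+g_1)\epsilon_1\quad\text{outside }D. \tag{7}$$

Fix $\alpha\in[\alpha_0,1-\alpha_0]$. The regions $W^*=\{g_1>z_\alpha\}$ and $\widehat W=\{\widehat T_m<\alpha\}$ both have null probability $\alpha$. Let $\hat z=\inf_{\widehat W}S_1$, so that $S_1\le\hat z$ outside $\widehat W$. By (7),

$$\hat z\,\alpha_0/2\le\int_{|w|\ge t_0}S_1\,dP_0\le C,$$

and hence $0\le\hat z\le C$. Because the two regions have equal null probability, the regret equals

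$$\int_{W^*\setminus\widehat W}(g_1-\hat z)\,dP_0+\int_{\widehat W\setminus W^*}(\hat z-g_1)\,dP_0. \tag{8}$$

Consider the first integral. Its integrand is nonpositive outside $D$, by (7). To treat $D$, choose a maximal set of points $u_j\in D\setminus\widehat W$ whose mutual angles exceed $\tau$. The caps $B(u_j,\tau)$ cover $D\setminus\widehat W$. The caps of half this radius are disjoint and lie in $\{|w|\le2\tau\}$, so

$$\sum_jP_0\{B(u_j,\tau)\}\le C\tau^\nu.$$

The average of $g_1$ over $B(u_j,\tau)$ is $\bar g_1(u_j)\le S_1(u_j)\le\hat z$. The first integral is therefore at most $C\tau^\nu$.

In the second integral, $D$ also contributes at most $C\tau^\nu$. At any other point where the integrand is positive, $g_1\le z:=\min(z_\alpha,\hat z)$. At such a point (7) gives $\hat z-g_1\le S_1-g_1\le C\epsilon_1$. Hence (8) is at most

$$C\tau^\nu+C\int\min(1,\epsilon_1)\,I(z-C\epsilon_1\le g_1\le z)\,dP_0. \tag{9}$$

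We have $\tau^{N-1}\le\delta$ and $\rho_0\le\rho_1\le\nu/(N-1)$, so the first term is at most $C\delta^{\rho_1}$. We divide the integral into the shells $t/2<|w|\le t$, for $t=1,1/2,1/4,\dots$.

Dropping the indicator bounds the integral by $C\sum_t\min\{t^\nu,\ \kappa t^{(\nu-k+1)/2}\}$. Split this sum at $t^{N-1}=\kappa^2$, and note that $m^{-1/2}\le\kappa\le1$. The sum is at most

$$C\kappa\ \text{ if }\nu\ge k,\qquad CL\kappa\ \text{ if }\nu=k-1,\qquad C\kappa^{2\nu/(N-1)}\ \text{ if }\nu<k-1.$$

Each is at most $C\delta^{\rho_0}$. This proves the first bound in (b). It also proves the second when $\nu\le k-1$, since then $\rho_1=\rho_0$.

Suppose now that $\nu\ge k$. Then $\nu\ge2$, because $N\ge3$. We have $P_0(g_1\le z_\alpha)=1-\alpha$, and (7) gives

$$P_0(g_1\le\hat z)\ge1-\alpha-P_0(D)\ge\alpha_0/2.$$

Lemma 2 therefore applies at $z$. It bounds the integral in (9) by

$$\frac C{\gamma(G)}\sum_t\min\{\kappa t^{(\nu-k+1)/2},\ \kappa^2t^{-(k+1)}\}.$$

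The two entries agree at $t_*=\kappa^{2/(N+3)}$, where both equal $t_*^{\nu+2}$. The summands decay geometrically on either side of $t_*$. Thus the sum is at most $Ct_*^{\nu+2}\le C\delta^{\rho_1}$. All these bounds are uniform in $\alpha$.

*Part (c).* By the Borel–Cantelli lemma, (5) holds for all large $m$ almost surely. The function $\arctan g$ is uniformly continuous, and $\bar g(u)$ lies between the extremes of $g$ on $B(u,\tau)$. Also, (5) gives $0\le\arctan S-\arctan\bar g\le8/L$. It follows that

$$\zeta_m:=\sup_{\mathbb S}|\arctan S-\arctan g|\to0.$$

As in the proof of Signorovitch (2006),

$$\sup_{\mathbb S}|\widehat T_m-T^*|\le\sup_zP_0(|\arctan g-z|\le2\zeta_m).$$

The right side tends to zero because, by Lemma 1, $g$ has no atoms under $P_0$. ∎

### A.4 Theorem 2

Write $M=mp^2$ and fix $\theta_0\in\Theta$. The first lemma is a version of Assouad's method (Tsybakov 2009, Chapter 2).

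**Lemma 5** *Let $G_\omega$, $\omega\in\{0,1\}^J$, be effect distributions with alternative densities $f_\omega\ge c$ and level-$\alpha$ critical values $z_\omega$. Let $A_1,\dots,A_J\subset\mathbb S$ be disjoint, and let $a>0$. Suppose that*

*(i) $(2\omega_j-1)(f_\omega-z_\omega)\ge ca$ on $A_j$, for all $\omega$ and $j$;*

*(ii) $M\int(f_\omega-f_{\omega'})^2dP_0\le C$ whenever $\omega$ and $\omega'$ differ in one coordinate.*

*Then every rule of level $\alpha$ on this family has $\max_\omega\mathcal R(\phi,G_\omega)\ge c'a\sum_jP_0(A_j)$, where $c'>0$ depends only on $c$ and $C$.*

*Proof.* Let $\phi_j$ be the $P_0$-average of $\phi$ over $A_j$. The level constraint and (i) give

$$\mathcal R(\phi,G_\omega)\ge E_\omega\!\int(f_\omega-z_\omega)\{I(f_\omega>z_\omega)-\phi\}\,dP_0\ge ca\sum_jP_0(A_j)E_\omega|\phi_j-\omega_j|.$$

The densities $1-p+pf_\omega$ are bounded below. Kullback–Leibler divergence is at most chi-square divergence, so by (ii) the training samples for neighboring $\omega,\omega'$ have divergence at most a constant $C'$. The two error probabilities of any test between them sum to at least $e^{-C'}/2$ (Tsybakov 2009, Lemma 2.6). Averaging over $\omega$ completes the proof. ∎

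The next lemma shows that a large effect produces a narrow peak.

**Lemma 6** *For $r\ge1$, $\theta\in\Theta$ and $u\in\mathbb S$,*

$$\ell_{r\theta}(u)\le Cr^{N-1}e^{-r^2|u-\theta|^2/8}.$$

*If $|u-\theta|\le1/r$, then $\ell_{r\theta}(u)\ge c_1r^{N-1}$ for a constant $c_1>0$. Also, $|\nabla_x\ell_\eta|\le C(1+|\eta|)^{N+1}$ on $|x|\le1$.*

*Proof.* Put $s=r\theta\cdot u$. If $s<0$, then (1) gives $\ell_{r\theta}(u)\le e^{-r^2/2}$, which suffices. If $s\ge0$, completing the square gives

$$\ell_{r\theta}(u)=c\,e^{-(r^2-s^2)/2}\int_0^\infty t^{N-1}e^{-(t-s)^2/2}dt\asymp(1+s)^{N-1}e^{-(r^2-s^2)/2}.$$

Here $r^2-s^2$ lies between $r^2|u-\theta|^2/2$ and $r^2|u-\theta|^2$. Moreover $s\ge r/2$ when $|u-\theta|\le1/r$. This proves the first two claims. The gradient is at most $|\eta|e^{-|\eta|^2/2}E(Re^{R|\eta|})$, and the same calculation bounds it. ∎

The main step is to construct a base alternative whose density stays just below its critical value on an open subset of $\Theta$. Small peaks added there will change the optimal decision.

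**Lemma 7** *There are constants $a_0\in(0,1]$ and $C$, and a neighborhood $O$ of $-\theta_0$ in $\Theta$, with the following property. For each $0<a\le a_0$ there is a positive measure $G^\circ$ on $\mathbb R^k\setminus\{0\}$ such that*

$$G^\circ(\{\theta_0\})\ge1,\qquad\int(1+|\eta|)^{N+1}dG^\circ\le C,$$

*the function $g^\circ=\int\ell_\eta\,dG^\circ$ equals a constant $z^\circ$ on $O$, and $P_0(g^\circ>z^\circ+3a)=\alpha$.*

*Proof.* We first find a measure, not depending on $a$, that meets all the requirements except the last and has $P_0(g^\circ>z^\circ)>\alpha$.

The function $\ell_{\theta_0}$ has its unique minimum $l_0$ at $-\theta_0$. If $k=1$, take the unit mass at $\theta_0$ and $O=\{-\theta_0\}$.

If $k\ge2$, choose $\zeta>0$ with $P_0(\ell_{\theta_0}>l_0+3\zeta)>\alpha$. Choose a strictly positive $f\in C^\infty(\Theta)$ that equals $l_0+\zeta-\ell_{\theta_0}$ on a neighborhood $O$ of $-\theta_0$. Expand $f=\sum_{j\ge0}Y_j$ in spherical harmonics. Since $f$ is smooth, $\|Y_j\|_\infty$ decays faster than any power of $j$.

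Let $d\theta$ be the uniform distribution on $\Theta$. The Funk–Hecke formula (Dai and Xu 2013, Chapter 1) states that, for $\theta'\in\Theta$,

$$\int\ell_{r\theta}(\theta')Y_j(\theta)\,d\theta=\lambda_j(r)Y_j(\theta'),\qquad\lambda_j(r)=\int\ell_{r\theta}(\theta_0)H_j(\theta\cdot\theta_0)\,d\theta.$$

Here $H_j$ is the normalized Gegenbauer polynomial of degree $j$ (Chebyshev if $k=2$), with $|H_j|\le H_j(1)=1$ on $[-1,1]$. Markov's polynomial inequality gives $H_j(t)\ge1-j^2(1-t)$. By Lemma 6,

$$\lambda_0(r)\ge cr^\nu,\qquad\int\ell_{r\theta}(\theta_0)(1-\theta\cdot\theta_0)\,d\theta\le Cr^{\nu-2}.$$

Therefore, for $r\ge1$,

$$1-Cj^2/r^2\le\lambda_j(r)/\lambda_0(r)\le1. \tag{10}$$

Choose $j_0$ with $\sum_{j>j_0}\|Y_j\|_\infty<\min(\zeta,\min f)$, so that $\sum_{j\le j_0}Y_j>0$. By (10), the function $\sum_{j\le j_0}Y_j/\lambda_j(r_0)$ is positive for a sufficiently large $r_0$. Use it as the density of a measure on the sphere of radius $r_0$.

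For $j>j_0$ put $r_j=C'j$, with $C'\ge1$ so large that $\lambda_j(r_j)\ge\lambda_0(r_j)/2$. On the sphere of radius $r_j$, place the measure with the nonnegative density $(\|Y_j\|_\infty+Y_j)/\lambda_j(r_j)$.

Add all these measures to the unit mass at $\theta_0$. The sum has finite moments of every order. On $\Theta$ its mixture is

$$g^\circ=\ell_{\theta_0}+f+\sum_{j>j_0}\|Y_j\|_\infty\frac{\lambda_0(r_j)}{\lambda_j(r_j)}.$$

On $O$ this is a constant $z^\circ\le l_0+3\zeta$. Since $g^\circ\ge\ell_{\theta_0}$ on $\mathbb S$, we have $P_0(g^\circ>z^\circ)>\alpha$.

For any $k$, now choose $a_0$ with $P_0(g^\circ>z^\circ+3a_0)>\alpha$. Add to the measure $t$ times the uniform distribution on $\Theta$. The mixture of that distribution is a strictly increasing function of $|x|$. Thus the new mixture $g^\circ_t$ is still a constant $z^\circ_t$ on $O$, and $g_t^\circ-z_t^\circ\to-\infty$ off $\Theta$ as $t\to\infty$.

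Fix $t_1$ with $P_0(g^\circ_{t_1}>z^\circ_{t_1})<\alpha$. Level sets are null by Lemma 1, so $P_0(g_t^\circ>z_t^\circ+3a)$ is continuous in $t$. It therefore equals $\alpha$ for some $t\in[0,t_1]$. ∎

*Proof of Theorem 2.* Let $r$ exceed a large constant, and suppose that

$$C_1r^{-\min(2,\nu)}\le a\le a_0, \tag{11}$$

where $C_1$ is a sufficiently large constant. Take $G^\circ$ from Lemma 7. By Lemma 6, $g^\circ$ is bounded and Lipschitz in $x$, with constants that do not depend on $a$.

Fix a closed neighborhood of $-\theta_0$ in the interior of $O$. Choose points $\theta_1,\dots,\theta_J$ in it at mutual distances at least $\Gamma/r$, with $J\asymp r^{k-1}$. Here $\Gamma>2$ is a constant, and $J=1$ if $k=1$. Put

$$A_j=\{u:|u-\theta_j|\le1/r\},\qquad b=\frac{7a}{c_1r^{N-1}},\qquad h_\omega=g^\circ+b\sum_j\omega_j\ell_{r\theta_j}.$$

The points $r\theta_j$ are $\Gamma$-separated, so Lemma 6 gives $b\sum_j\ell_{r\theta_j}\le Ca$ everywhere. For a large enough $\Gamma$ it also gives

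$$b\ell_{r\theta_j}\ge7a\quad\text{and}\quad b\sum_{i\ne j}\ell_{r\theta_i}\le a\qquad\text{on }A_j.$$

On $A_j$ we have $x/|x|\in O$ and $1-|x|\le|w|^2\le r^{-2}$. Hence $|g^\circ-z^\circ|\le Cr^{-2}\le a$ there, by (11). It follows that, on $A_j$,

$$h_\omega\ge z^\circ+6a\ \text{ if }\omega_j=1,\qquad h_\omega\le z^\circ+2a\ \text{ if }\omega_j=0. \tag{12}$$

We next locate the critical value of $h_\omega$. The set $\{g^\circ\le z^\circ+4a\}$ contains the neighborhood of radius $ca$ of $\{g^\circ\le z^\circ+3a\}$, a set of probability $1-\alpha$. Among sets of given probability, caps have the smallest neighborhoods (Lévy's isoperimetric inequality; Ledoux 2001, Chapter 2). Thus $P_0(g^\circ>z^\circ+4a)\le\alpha-ca$. By Markov's inequality and (11),

$$P_0(h_\omega>z^\circ+5a)\le\alpha-ca+Jb/a\le\alpha-ca+Cr^{-\nu}\le\alpha.$$

Also $P_0(h_\omega>z^\circ+3a)\ge\alpha$, since $h_\omega\ge g^\circ$. So $h_\omega$ has a level-$\alpha$ critical value in $[z^\circ+3a,\ z^\circ+5a]$.

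Form $G_\omega$ by adding the masses $b\omega_j$ at $r\theta_j$ to $G^\circ$ and normalizing. The normalizing constants lie in $[1,C]$. Because of the atom at $\theta_0$, we have $f_\omega\ge c$ and $\gamma(G_\omega)\ge\gamma_0$ for a constant $\gamma_0>0$. Condition (i) of Lemma 5 now follows from (12).

Changing $\omega_j$ changes the normalizing constant by $b$, so $|f_\omega-f_{\omega'}|\le b(\ell_{r\theta_j}+C)$. Since $\int\ell_{r\theta_j}^2dP_0\le\sup\ell_{r\theta_j}\le Cr^{N-1}$, condition (ii) holds provided that

$$Ma^2r^{-(N-1)}\le C. \tag{13}$$

Lemma 5 then bounds the worst-case regret below by $caJr^{-(N-1)}\ge c\,a\,r^{-\nu}$. For a large constant $C_2$, each of the following choices satisfies (11) and (13):

- Taking $r=C_2M^{1/(N-1)}$ and $a=a_0$ gives $cM^{-\nu/(N-1)}$.
- If $\nu\ge2$, taking $r=C_2M^{1/(N+3)}$ and $a=C_1r^{-2}$ gives $cM^{-(\nu+2)/(N+3)}$.

Because $\nu\ge k$ implies $\nu\ge2$, these prove the second assertion of the theorem. They also prove the first when $\nu\le k-1$.

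It remains to obtain $cM^{-1/2}$ over all $G$. Put $a=M^{-1/2}\le1$ and take the point masses at $\pm a\theta_0$. Their densities are $\psi(\pm\theta_0\cdot u)$, where (1) gives $\psi\ge c$ and $ca\le\psi'\le Ca$ on $[-1,1]$. Both have critical value $\psi(s_\alpha)$, where $s_\alpha\in(-1,1)$ is the upper $\alpha$ quantile of $\theta_0\cdot U$ under $P_0$. Lemma 5 applies with $J=1$ and $A_1=\{\theta_0\cdot u>(1+|s_\alpha|)/2\}$. It gives regret at least $ca$. ∎

### A.5 Corollaries 1 and 2

*Proof of Corollary 1.* Given one half of the data, the p-values in the other half are independent, and the null ones are uniform. Under these conditions the threshold $\hat t$ has FDR at most $q$ (Storey *et al.* 2004, Theorem 3).

Now condition on all the data. If either selection is empty, nothing is rejected. Otherwise the expected false discovery proportion after thinning is the average of the proportions in the two selections. The overall FDR is therefore at most $q$.

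For the second claim, constants may depend on $p,G,q,\lambda$. We have $\pi^*(t)=\int_0^tz_s\,ds$, and $z_s$ is strictly decreasing by Lemma 1. Hence

$$H(t)=qF(t)-t\{1-F(\lambda)\}/(1-\lambda)$$

is strictly concave, with zeros at $0$ and $t^*$. On $[t^*/2,\lambda]$ it has the sign of $t^*-t$, and $|H(t)|\ge c|t-t^*|$.

On this interval, $\sup|F_l-F|=O(\delta^{\rho_0})$ almost surely. This follows from Theorem 1(b), the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on the other half, and the Borel–Cantelli lemma. The same argument shows that the empirical distribution of the non-null p-values is within $O(\delta^{\rho_0})$ of $\pi^*$ there.

Thus $\hat t=t^*+O(\delta^{\rho_0})$ in each half. Both $F$ and $\pi^*$ are Lipschitz near $t^*$. Each half therefore selects a fraction $\pi^*(t^*)+O(\delta^{\rho_0})$ of its false nulls, and thinning removes only $O(m\delta^{\rho_0})$ hypotheses. ∎

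*Proof of Corollary 2.* The pair $(V,U)$ determines $\mathbf y$. Under each null, $U\sim P_0$ independently of $V$, which gives $\widetilde T_m\in\mathcal T'$.

Let $\Pi$ be the distribution of $V$, and $\Pi_1$ its distribution among false nulls. Given $(\boldsymbol\beta,\sigma)$ and $V=(v_1,v_2)$, the density of $U$ is proportional to $\exp(v_2\,\eta\cdot x/\sigma)$. Among false nulls, let $g_v$ and $g_A$ be the densities of $U$ given $V=v$ and given $V\in A$. Both are mixtures of these densities, so they are nonconstant and have the form (2).

Write $\Psi(f)$ for the greatest power of a level-$\alpha$ test of $P_0$ against the density $f$. The statistic $V$ is complete and sufficient for the null family. Hence every $T\in\mathcal T'$ has conditional size $\alpha$ given $V=v$, for Lebesgue-almost every $v$ (Lehmann and Romano 2005, Section 4.3). It follows that

$$\pi(T;\alpha)\le\pi^{**}:=\int\Psi(g_v)\,\Pi_1(dv).$$

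Condition on the strata of the training observations. In a stratum $A$ with $\Pi_1(A)>0$, the $m_A$ directions are independent with density $1-p_A+p_Ag_A$, where $p_A=p\,\Pi_1(A)/\Pi(A)$. By Theorem 1(b) and Remark B, the expected regret in $A$ is at most

$$C\left\{\frac{L^{6N+2}}{(m_A+1)p_A^2}\right\}^{\rho_0}.$$

This bound is trivial when $m_A<3$. Since $m_A$ is binomial, $E(m_A+1)^{-1}\le1/\{m\Pi(A)\}$. Jensen's and Hölder's inequalities, with $\rho_0\le1/2$, then give

$$\sum_A\Pi_1(A)\Psi(g_A)-E\pi(\widetilde T_m;\alpha)\le C\delta^{\rho_0}\sum_A\Pi_1(A)^{1-2\rho_0}\Pi(A)^{\rho_0}\le C(|\mathcal A_m|\delta)^{\rho_0}\to0.$$

Finally, let $A_m(v)$ be the stratum containing $v$. By martingale convergence, $g_{A_m(v)}(u)\to g_v(u)$ in $L^1(\Pi_1\times P_0)$. The functional $\Psi$ is 1-Lipschitz on $L^1(P_0)$, so $\sum_A\Pi_1(A)\Psi(g_A)\to\pi^{**}$. Hence $E\pi(\widetilde T_m;\alpha)\to\pi^{**}$, and $\pi^{**}$ is the supremum over $\mathcal T'$. ∎
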